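\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\err}{\mathcal{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Safety of sequential quasi-Monte Carlo: A short proof by one-step contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a one-dimensional linear Gaussian filtering problem, \citet{gerber2025} proved that
the Kolmogorov error of sequential quasi-Monte Carlo with $N$ particles is, almost surely
and at all times simultaneously, at most of order $N^{-1/2}$ times a power of $\log N$.
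We give a short, elementary and self-contained proof of this theorem. It rests on the
observation that one step of the filter is a strict contraction for a suitable
Wasserstein-type distance, whether or not the signal is stable. The assumptions are
unchanged, the constant is explicit and the logarithmic factors disappear. The same
argument proves and sharpens the companion theorem on particle filters over a finite
time horizon.
\end{abstract}

\section{Introduction}

\subsection{Context}

A filtering algorithm that runs for a long time should be accurate at all the times at
which it is used. \citet{gerber2025} examined this requirement for a scalar linear Gaussian
model with null observations and an arbitrary initial distribution. He showed that a
particle filter (PF) with $N$ particles almost surely makes a large error infinitely often,
and that $N$ of order $\log T$ is enough to make this unlikely before time $T$ (his
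Theorem~1). His main theorem (Theorem~2) concerns the sequential quasi-Monte Carlo (SQMC)
algorithm of \citet{gerberchopin}. It states that the largest Kolmogorov error made by SQMC
over an infinite horizon is almost surely $\mathcal{O}(N^{-1/2}(\log N)^{2})$, and
$\mathcal{O}(N^{-1/2}(\log N)^{3/2})$ when $N$ is a power of two.

Both theorems are deduced from a deterministic perturbation lemma: if each step of the
filter is performed with an error at most $\Delta$, then the global error never exceeds a
constant times $\Delta\log(1+\Delta^{-1})$. Most of the work is in this lemma. Its proof
computes the $k$-step Feynman--Kac kernels and obtains their asymptotic behaviour from the
convergence of a Riccati recursion. The error is then expanded in the telescoping sum of
\citet[Chapter~7]{delmoral2004}, each term is bounded in two ways, and the sum is cut at an
optimized lag. The resulting estimate involves the mass that the approximations give to a
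compact set, and this mass is controlled by feeding the estimate back into itself.

\citet{delmoralgerber} have since extended the lemma, with the same logarithmic factor, to a
large class of models. They also start from the telescoping sum, and they derive the
forgetting of the filter from local minorization conditions. Under a drift condition on the
signal, \citet{dgj} obtain for PFs time-uniform bounds of order $N^{-1/2}$. These are bounds
on moments, with the supremum over time outside the expectation, and so they do not give
the above theorems.

\subsection{Contributions of the paper}

We prove the two theorems of \citet{gerber2025} without looking at more than one step of the
filter. The proof has three ingredients.

The first, and the main one, is a distance $d$ for which the filter is a contraction. We
reweight two distributions by $e^{-ax^2/2}$, multiply the Wasserstein distance between the
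results by $\sqrt a$, and take the supremum over $a$ in an interval. The contraction then
follows from completing a square (Lemma~\ref{lemma:contraction}). This replaces the $k$-step
kernels, the Riccati analysis and the telescoping sum, and it gives a perturbation bound that
is linear in $\Delta$. The second ingredient is Jensen's inequality, which keeps the
normalizing constants away from zero without reference to the global error
(Lemma~\ref{lemma:mass}). The third is a direct count of the points of a net that lie below a
monotone graph (Lemma~\ref{lemma:count}), which makes star discrepancy estimates unnecessary.
As a by-product, the bound for SQMC improves to $\mathcal{O}(N^{-1/2})$ for all $N$.

Several ideas are borrowed. From \citet{gerber2025} we keep the reduction to a deterministic
lemma, the one-step Gaussian identity, the use of Koksma's inequality and the observation that
an SQMC step has a monotone structure. Wasserstein distances between reweighted measures were
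used to prove contraction of filters by \citet[Section~3]{whiteley}. His weight is a limit,
which conditions on all future observations; see also \citet{delmoralhorton} for the
corresponding ground state transformation of harmonic oscillators. What we add is the supremum
over a family of weights, together with the scaling by $\sqrt a$. No limit has then to be
constructed, and since the likelihood belongs to the family no weight has to be removed at the
end. The passage from a contraction to a perturbation bound is standard
\citep[see e.g.][]{rudolf}. Finally, Lemma~\ref{lemma:count} adapts to monotone graphs the
counting argument used for convex sets by \citet[Theorems~14 and~15]{abd}.

\subsection{Notation and organization of the paper}

We write $\mathcal{P}(\R)$ for the set of Borel probability measures on $\R$. For
$\mu\in\mathcal{P}(\R)$, a function $f$ and a Markov kernel $K$, we set $\mu(f)=\int f\,\dd\mu$,
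$Kf(x)=\int K(x,\dd y)f(y)$ and $(\mu K)(f)=\mu(Kf)$. The distribution function of $\mu$ is
$F_\mu$ and its quantile function is $F^{-1}_\mu$, so that, for $u\in(0,1)$, we have
$F_\mu^{-1}(u)\leq z$ if and only if $u\leq F_\mu(z)$. The Kolmogorov distance is
$\|\mu-\nu\|=\sup_{z}|F_\mu(z)-F_\nu(z)|\leq 1$. We denote by $\Lip(f)$ the Lipschitz constant
of $f$ and by $V(f)$ its total variation on $\R$.

For a left-continuous function $g$ of bounded variation, Koksma's inequality reads
\begin{align}\label{eq:koksma}
|\mu(g)-\nu(g)|\leq V(g)\,\|\mu-\nu\|,\quad\forall\mu,\nu\in\mathcal{P}(\R).
\end{align}
Indeed, $g(x)=g(+\infty)+\tau([x,\infty))$ for a signed measure $\tau$ with $|\tau|(\R)=V(g)$,
and Fubini's theorem gives $\mu(g)-\nu(g)=\int(F_\mu-F_\nu)\,\dd\tau$.

Section~\ref{sec:model} describes the model and the algorithms, and Section~\ref{sec:main}
states the theorems. In Section~\ref{sec:proofs} they are deduced from the perturbation bound,
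which is proved in Section~\ref{sec:key}.

\subsection{Reminder on scrambled \texorpdfstring{$(0,2)$}{(0,2)}-sequences}

We work in base 2 throughout. A family of $2^k$ points of $[0,1)^2$ is a \emph{$(0,k,2)$-net}
if, for all integers $k_1,k_2\geq 0$ with $k_1+k_2=k$, exactly one of the points lies in each of
the cells
\begin{align*}
\big[i2^{-k_1},(i+1)2^{-k_1}\big)\times\big[j2^{-k_2},(j+1)2^{-k_2}\big),
\quad 0\leq i<2^{k_1},\quad 0\leq j<2^{k_2}.
\end{align*}
A sequence $(u^n)_{n\geq1}$ is a \emph{$(0,2)$-sequence} if the block
$\{u^n:\ell2^k<n\leq(\ell+1)2^k\}$ is a $(0,k,2)$-net for all integers $k,\ell\geq0$
\citep[Chapter~4]{niederreiter}. A \emph{scrambled} $(0,2)$-sequence is a sequence of random
points, each uniformly distributed on $(0,1)^2$, which is almost surely a $(0,2)$-sequence. We
need nothing beyond these definitions.

\section{Model and filtering algorithms\label{sec:model}}

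\subsection{The model}

Fix $\rho\in\R$, $\sigma>0$, $c>0$ and $\eta_1\in\mathcal{P}(\R)$. We do not assume that
$|\rho|<1$, nor that $\eta_1$ has a density or any moment. The signal is the Markov chain with
initial law $\eta_1$ and kernel $M(x,\cdot)=\mathcal{N}(\rho x,\sigma^2)$. It is observed in
additive $\mathcal{N}(0,1/c)$ noise and, as in \citet{gerber2025}, all the observed values are
zero. For $a>0$ and $\mu\in\mathcal{P}(\R)$ let
\begin{align*}
G_a(x)=e^{-ax^2/2},\qquad \Psi_a(\mu)(\dd x)=\frac{G_a(x)\mu(\dd x)}{\mu(G_a)},\qquad
\Phi(\mu)=\Psi_c(\mu)M.
\end{align*}
The filtering distributions $\hat\eta_t$ and the predictive distributions $\eta_t$ are then
given by
\begin{align*}
\hat\eta_t=\Psi_c(\eta_t),\qquad\eta_{t+1}=\Phi(\eta_t),\qquad t\geq1.
\end{align*}

\subsection{Particle filters and sequential quasi-Monte Carlo}

At each time $t\geq1$ both algorithms receive $N\geq1$ points
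$U_t^n=(U_{t,1}^n,U_{t,2}^n)\in(0,1)^2$, $n=1,\dots,N$. They compute recursively
\begin{equation}\label{eq:algo}
\begin{aligned}
&X_1^n=F^{-1}_{\eta_1}(U_{1,1}^n),\\
&\hat X_{t-1}^n=F^{-1}_{\hat\eta^N_{t-1}}(U_{t,1}^n),\qquad
X_t^n=F^{-1}_{M(\hat X_{t-1}^n,\cdot)}(U_{t,2}^n),&&t\geq2,\\
&\eta_t^N=\frac1N\sum_{n=1}^N\delta_{X_t^n},\qquad\hat\eta_t^N=\Psi_c(\eta_t^N),&&t\geq1.
\end{aligned}
\end{equation}
Independent uniform points give the bootstrap PF with multinomial resampling, and points taken
from scrambled $(0,2)$-sequences give SQMC. The error at time $t$ is
\begin{align*}
\err_t^N=\max\big\{\|\hat\eta_t^N-\hat\eta_t\|,\ \|\eta_t^N-\eta_t\|\big\}.
\end{align*}

\section{Main results\label{sec:main}}

From now on $C\in[1,\infty)$ is the constant defined in \eqref{eq:constants} below. It depends
only on $\rho$, $\sigma$, $c$ and $\eta_1$.

\subsection{Particle filters over a finite time horizon}

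\begin{theorem}\label{thm:PF}
Let $N\geq1$ and assume that the points $U_t^n$ in \eqref{eq:algo} are independent and uniformly
distributed on $(0,1)^2$. Then, for all $T\geq1$ and $q\in(0,1)$,
\begin{align*}
\P\Big(\max_{1\leq t\leq T}\err_t^N\leq C\,\delta_{N,T,q}^{1/2}\Big)\geq1-q,
\qquad\text{where }\delta_{N,T,q}=\frac{1+\log(T/q)}{N}.
\end{align*}
\end{theorem}

\subsection{Sequential quasi-Monte Carlo over an infinite time horizon}

\begin{theorem}\label{thm:main}
Let $N\geq1$ and assume that, for each $t\geq1$, the points $U_t^1,\dots,U_t^N$ in
\eqref{eq:algo} are the first $N$ terms of a scrambled $(0,2)$-sequence. The dependence between
the sequences used at different times may be arbitrary. Then
\begin{align*}
\sup_{t\geq1}\err_t^N\leq\frac{8C}{\sqrt N},\quad\P\text{-a.s.}
\end{align*}
\end{theorem}

\subsection{Some remarks}

These statements contain Theorems~1 and~2 of \citet{gerber2025}. To see this let
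$\vartheta(x)=x\log(1+x^{-1})$. The bounds in that paper are constant multiples of
$\vartheta(\delta_{N,T,q}^{1/2})$ and of $\vartheta(\delta_N^{1/2})$ respectively, where
\begin{align*}
\delta_N=\frac{\log N+3}{2N}\ \text{ if }N\in\{2,4,8,\dots\},\qquad
\delta_N=\frac{(\log_2N)^2+11\log_2N+18}{8N}\ \text{ otherwise}.
\end{align*}
The function $\vartheta$ is increasing, so $\min\{1,x\}\leq\vartheta(x)/\log2$ for all $x>0$.
Since $\err_t^N\leq1$ and $N^{-1}\leq\delta_N$, both bounds follow from ours.

For a target accuracy $\kappa\in(0,1)$, Theorem~\ref{thm:PF} asks for
$N\geq C^2\kappa^{-2}(1+\log(T/q))$ particles and Theorem~\ref{thm:main} for
$N\geq64C^2\kappa^{-2}$. This removes the factors $\log(1+\kappa^{-1})$ and $\log(1+N)$ from
Corollaries~1 and~2 of \citet{gerber2025}.

Our argument uses the Gaussian form of $M$ and $G_c$. It does not cover the general models of
\citet{delmoralgerber}.

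\section{Proof of Theorems \ref{thm:PF} and \ref{thm:main}\label{sec:proofs}}

\subsection{Preliminary result: A linear perturbation bound}

\begin{lemma}\label{lemma:key}
Let $T\geq1$ and $\mu_1,\dots,\mu_T\in\mathcal{P}(\R)$. Set $\nu_1=\eta_1$ and
$\nu_t=\Phi(\mu_{t-1})$ for $2\leq t\leq T$, and let $\Delta=\max_{t\leq T}\|\mu_t-\nu_t\|$. Then
\begin{align*}
\max\big\{\|\Psi_c(\mu_t)-\hat\eta_t\|,\ \|\mu_t-\eta_t\|\big\}\leq C\Delta,
\quad\forall t\in\{1,\dots,T\}.
\end{align*}
\end{lemma}

The lemma is proved in Section~\ref{sec:key}. We apply it pathwise to $\mu_t=\eta_t^N$, so that
it only remains to bound the local errors $\|\eta_t^N-\nu_t^N\|$, where $\nu_1^N=\eta_1$ and
$\nu_t^N=\hat\eta_{t-1}^NM$ for $t\geq2$.

\subsection{Proof of Theorem \ref{thm:PF}}

\begin{proof}
The Dvoretzky--Kiefer--Wolfowitz inequality, with the constant of \citet{massart}, states that
the empirical measure $\nu^{(N)}$ of $N$ independent draws from any $\nu\in\mathcal{P}(\R)$
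satisfies $\P(\|\nu^{(N)}-\nu\|>\epsilon)\leq2e^{-2N\epsilon^2}$ for all $\epsilon>0$. Given the
points used before time $t$, the particles $X_t^1,\dots,X_t^N$ are independent with law
$\nu_t^N$. Hence, by a union bound,
\begin{align*}
\P\Big(\max_{t\leq T}\|\eta_t^N-\nu_t^N\|>\delta_{N,T,q}^{1/2}\Big)
\leq2Te^{-2}(q/T)^2\leq q,
\end{align*}
and Lemma~\ref{lemma:key} gives the result.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\subsubsection{Preliminary result: Counting the points below a monotone graph}

\begin{lemma}\label{lemma:count}
Let $(u^n)_{n\geq1}$ be a $(0,2)$-sequence with terms in $(0,1)^2$ and let
$\psi:(0,1)\to[0,1]$ be monotone. Then
\begin{align*}
\Big|\#\big\{n\leq N:\,u_2^n\leq\psi(u_1^n)\big\}-N\int_0^1\psi(u)\,\dd u\Big|\leq8\sqrt N,
\quad\forall N\geq1.
\end{align*}
\end{lemma}

\begin{proof}
Consider first a $(0,k,2)$-net. Divide the square into $K=2^{\lfloor k/2\rfloor}$ equal columns
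and $L=2^{\lceil k/2\rceil}$ equal rows, so that each cell holds one point. Let $\alpha_i$ and
$\beta_i$ be the infimum and the supremum of $\psi$ on the base $I_i$ of the $i$th column. The
number of points of this column with $u_2\leq\psi(u_1)$ lies in $[L\alpha_i-1,L\beta_i+1]$, while
$2^k\int_{I_i}\psi$ lies in $[L\alpha_i,L\beta_i]$. By monotonicity
$\sum_i(\beta_i-\alpha_i)\leq1$. The count for the whole net therefore differs from
$2^k\int_0^1\psi$ by at most
\begin{align*}
\sum_{i=1}^K\big(L(\beta_i-\alpha_i)+1\big)\leq L+K\leq\frac{3}{\sqrt2}\,2^{k/2}.
\end{align*}
Now cut $u^1,\dots,u^N$ into consecutive blocks whose lengths are the powers of two in the binary
expansion of $N$, in decreasing order. The number of points preceding a block is a multiple of
its length, so each block is a net. The total error is thus at most
\begin{align*}
\frac{3}{\sqrt2}\sum_{k\geq0:\,2^k\leq N}2^{k/2}\leq\frac{3\sqrt N}{\sqrt2-1}\leq8\sqrt N.
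\end{align*}
\end{proof}

\subsubsection{Proof of the theorem}

\begin{proof}
Fix an outcome for which the sequences used at all times are $(0,2)$-sequences in $(0,1)^2$;
such outcomes have probability one. For $t\geq1$ and $z\in\R$ let
\begin{align*}
\psi(u)=
\begin{cases}
\ind\{u\leq F_{\eta_1}(z)\},&t=1,\\[2pt]
F_{\mathcal{N}(0,1)}\Big(\big(z-\rho F^{-1}_{\hat\eta^N_{t-1}}(u)\big)/\sigma\Big),&t\geq2.
\end{cases}
\end{align*}
In both cases $\psi$ is monotone, $\int_0^1\psi=F_{\nu_t^N}(z)$ and, by \eqref{eq:algo}, we have
$X_t^n\leq z$ if and only if $U_{t,2}^n\leq\psi(U_{t,1}^n)$. Lemma~\ref{lemma:count} therefore
gives $\|\eta_t^N-\nu_t^N\|\leq8/\sqrt N$ for all $t\geq1$. We conclude by applying
Lemma~\ref{lemma:key} for every $T\geq1$.
\end{proof}

\section{Proof of Lemma \ref{lemma:key}\label{sec:key}}

\subsection{Additional notation}

We use the constants
\begin{equation}\label{eq:constants}
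\begin{aligned}
b&=c+\frac{\rho^2}{\sigma^2},&\qquad
m&=\min\Big\{\tfrac12\eta_1(G_b),\ \big(2\sqrt{1+b\sigma^2}\big)^{-b/c}\Big\}\in(0,1),\\
\gamma&=\frac{1}{\sqrt{1+c\sigma^2}}<1,&
C&=\frac{72\sqrt{b/c}}{m^4(1-\gamma)}.
\end{aligned}
\end{equation}
For $\mu,\nu\in\mathcal{P}(\R)$ we define
\begin{align*}
d(\mu,\nu)=\sup\Big\{\big|\Psi_a(\mu)(f)-\Psi_a(\nu)(f)\big|:\ a\in[c,b],\ \Lip(f)\leq\sqrt a\Big\}.
\end{align*}
The integrals exist because $G_af$ is bounded, and $d$ clearly satisfies the triangle inequality.

\subsection{Preliminary results}

\subsubsection{One step of the filter is a contraction}

For $a\in[c,b]$ let
\begin{align*}
s_a=1+a\sigma^2,\qquad a'=c+\frac{a\rho^2}{s_a}\in[c,b],\qquad
M_a(x,\cdot)=\mathcal{N}\Big(\frac{\rho x}{s_a},\frac{\sigma^2}{s_a}\Big).
\end{align*}
Completing the square,
\begin{align*}
cx^2+\frac{(y-\rho x)^2}{\sigma^2}+ay^2=a'x^2+\frac{s_a}{\sigma^2}\Big(y-\frac{\rho x}{s_a}\Big)^2,
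\end{align*}
which means that $G_c(x)M(x,\dd y)G_a(y)=s_a^{-1/2}G_{a'}(x)M_a(x,\dd y)$. Integrating in $x$
with respect to $\mu\in\mathcal{P}(\R)$, we get
\begin{align}\label{eq:step}
\Psi_a\big(\Phi(\mu)\big)=\Psi_{a'}(\mu)M_a,\qquad
\Phi(\mu)(G_a)=\frac{\mu(G_{a'})}{\sqrt{s_a}\,\mu(G_c)}.
\end{align}

\begin{lemma}\label{lemma:contraction}
For all $\mu,\nu\in\mathcal{P}(\R)$ we have $d\big(\Phi(\mu),\Phi(\nu)\big)\leq\gamma\,d(\mu,\nu)$.
\end{lemma}

\begin{proof}
Let $a\in[c,b]$ and $\Lip(f)\leq\sqrt a$. Since
$M_af(x)=\E[f(\rho x/s_a+\sigma Z/\sqrt{s_a})]$ with $Z\sim\mathcal{N}(0,1)$,
\begin{align*}
\Lip(M_af)^2\leq\frac{a\rho^2}{s_a^2}=\frac{a'-c}{s_a}\leq\gamma^2a'.
\end{align*}
The pair $(a',\gamma^{-1}M_af)$ is thus admissible in the definition of $d$ and, by
\eqref{eq:step},
\begin{align*}
\big|\Psi_a(\Phi(\mu))(f)-\Psi_a(\Phi(\nu))(f)\big|
=\big|\Psi_{a'}(\mu)(M_af)-\Psi_{a'}(\nu)(M_af)\big|\leq\gamma\,d(\mu,\nu).
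\end{align*}
\end{proof}

\subsubsection{A lower bound on the normalizing constants}

\begin{lemma}\label{lemma:mass}
If $\mu\in\mathcal{P}(\R)$ and $\mu(G_b)\geq m$, then $\Phi(\mu)(G_b)\geq2m$.
\end{lemma}

\begin{proof}
We have $G_{b'}\geq G_b$, and $\mu(G_c)=\mu(G_b^{c/b})\leq\mu(G_b)^{c/b}$ by Jensen's inequality.
Hence, by \eqref{eq:step} and the choice of $m$,
\begin{align*}
\Phi(\mu)(G_b)\geq\frac{\mu(G_b)^{1-c/b}}{\sqrt{s_b}}\geq\frac{m^{1-c/b}}{\sqrt{s_b}}\geq2m.
\end{align*}
\end{proof}

\subsubsection{Comparison with the Kolmogorov distance}

\begin{lemma}\label{lemma:compare}
For all $\mu,\nu\in\mathcal{P}(\R)$ we have
\begin{align}
\|\Phi(\mu)-\Phi(\nu)\|&\leq\sqrt{b/c}\;d(\mu,\nu),\label{eq:from_d}\\
\max\big\{d(\mu,\nu),\ \|\Psi_c(\mu)-\Psi_c(\nu)\|\big\}
&\leq\frac{8\,\|\mu-\nu\|}{\mu(G_b)\,\nu(G_b)}.\label{eq:to_d}
\end{align}
\end{lemma}

\begin{proof}
We have $F_{\Phi(\mu)}(z)=\Psi_c(\mu)(f_z)$ with $f_z(x)=F_{\mathcal{N}(0,1)}((z-\rho x)/\sigma)$,
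and $\Lip(f_z)\leq|\rho|/\sigma\leq\sqrt b$. Taking $a=c$ and $f=\sqrt{c/b}\,f_z$ in the
definition of $d$ gives \eqref{eq:from_d}.

For \eqref{eq:to_d}, let $a\in[c,b]$ and $g=G_af$, where either $f=\ind_{(-\infty,z]}$ or
$\Lip(f)\leq\sqrt a$. In the first case $|g|\leq1$ and $V(g)\leq2$. In the second case we may
assume that $f(0)=0$, and then
\begin{align*}
|g(x)|\leq\sqrt a\,|x|\,G_a(x)\leq1,\qquad
V(g)\leq\sqrt a\int_\R(1+ax^2)G_a(x)\,\dd x=2\sqrt{2\pi}\leq6.
\end{align*}
In both cases we write
\begin{align*}
\Psi_a(\mu)(f)-\Psi_a(\nu)(f)
=\frac{\nu(G_a)\,(\mu-\nu)(g)-\nu(g)\,(\mu-\nu)(G_a)}{\mu(G_a)\,\nu(G_a)}.
\end{align*}
Since $V(G_a)=2$, inequality \eqref{eq:koksma} bounds the absolute value of the numerator by
$(6+2)\|\mu-\nu\|$. Since $G_a\geq G_b$, the denominator is at least $\mu(G_b)\nu(G_b)$.
\end{proof}

\subsection{Proof of the lemma}

\begin{proof}[Proof of Lemma \ref{lemma:key}]
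If $\Delta>m/2$ then $C\Delta\geq1$ and there is nothing to prove, so assume that
$\Delta\leq m/2$. By \eqref{eq:koksma} we have $\mu_t(G_b)\geq\nu_t(G_b)-m$. Starting from
$\nu_1(G_b)=\eta_1(G_b)\geq2m$, Lemma~\ref{lemma:mass} shows by induction that
\begin{align}\label{eq:masses}
\nu_t(G_b)\geq2m,\qquad\mu_t(G_b)\geq m,\qquad\eta_t(G_b)\geq2m,\qquad 1\leq t\leq T.
\end{align}
Hence $d(\mu_t,\nu_t)\leq8\Delta/m^2$ by \eqref{eq:to_d}. In particular
$d(\mu_1,\eta_1)\leq8\Delta/m^2$ and, for $2\leq t\leq T$, Lemma~\ref{lemma:contraction} gives
\begin{align*}
d(\mu_t,\eta_t)\leq d(\mu_t,\nu_t)+d\big(\Phi(\mu_{t-1}),\Phi(\eta_{t-1})\big)
\leq\frac{8\Delta}{m^2}+\gamma\,d(\mu_{t-1},\eta_{t-1}).
\end{align*}
It follows that $d(\mu_t,\eta_t)\leq8\Delta/(m^2(1-\gamma))$ for all $t\leq T$. Using
\eqref{eq:from_d} when $t\geq2$, and $\nu_1=\eta_1$ when $t=1$, we obtain
\begin{align*}
\|\mu_t-\eta_t\|\leq\Delta+\|\nu_t-\eta_t\|\leq\frac{9\sqrt{b/c}}{m^2(1-\gamma)}\,\Delta
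=\frac{m^2}{8}\,C\Delta\leq C\Delta.
\end{align*}
Finally, \eqref{eq:to_d} and \eqref{eq:masses} give
$\|\Psi_c(\mu_t)-\hat\eta_t\|\leq8m^{-2}\|\mu_t-\eta_t\|\leq C\Delta$.
\end{proof}

\end{document}
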